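\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\Abf}{\mathbf{A}}
\newcommand{\sbf}{\boldsymbol{\sigma}}
\newcommand{\rob}{\mathcal{S}^{C/Q}_{r,p,\epsilon}}
\newcommand{\Fadv}{\mathcal{F}^{C/Q}_{r,p,\epsilon}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the Adversarial Rademacher Complexity of Quantum Classifiers:\\
A Proof Without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Adversarial training protects a quantum classifier against perturbed inputs, but it may increase the generalization error. Georgiou, Thomas, Jose and Simeone showed that, on $m$ samples, an adversary raises the Rademacher complexity by at most a term of order $1/\sqrt m$, proportional to the Hilbert space dimension and to the largest displacement of an embedded state. Their proof uses covering numbers and Dudley's entropy integral. This work gives a short, self-contained proof of their theorem for all embeddings, all Schatten norms, and both classical and quantum attacks, with a smaller constant. Averaging over one random observable and applying the Cauchy--Schwarz inequality bounds a worst-case exponential moment by a multiple of its own square root, and the theorem follows. The multi-class bound is also recovered.
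\end{abstract}

\maketitle

\section{Introduction}

\textbf{Context and Motivation:} A small change to the input can flip the decision of a quantum classifier, and a common defense is to train on the worst-case loss over all allowed changes \cite{lu}. The gap between training and test performance is then controlled by the \emph{adversarial Rademacher complexity} (ARC), which takes the place of the standard Rademacher complexity (RC). For observables of norm at most $b$, the main theorem of Georgiou, Thomas, Jose and Simeone \cite[Theorem~3]{gtjs} states that
\begin{align}
{\rm ARC}\leq{\rm RC}+\mathcal{O}\Bigl(\frac{b\,\mathcal{S}}{\sqrt m}\Bigr). \label{eq:intro}
\end{align}
Here $m$ is the sample size, and $\mathcal{S}$ is the Hilbert space dimension $d_H$ times the largest distance by which the adversary can move a state. The aim of this work is to prove \eqref{eq:intro} as simply as possible.

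\textbf{Technical Challenges:} The best attack depends on the observable, so the ARC is the expected supremum of a non-linear process. The two usual shortcuts give weaker bounds than \eqref{eq:intro}. A union bound over a single net introduces a factor $\sqrt{\ln m}$. Vector contraction \cite{maurer} passes through the Euclidean norm, and its direct use gives $d_H^{3/2}$ in place of $d_H$ for observables bounded in operator norm. The proof in \cite{gtjs} therefore covers the set of observables at every scale and invokes Dudley's chaining theorem \cite{dudley}.

\textbf{Main Contributions:} We replace the covering estimate, Dudley's theorem and the entropy integral by the single inequality
\begin{align}
M\leq(4e)^{n}\sqrt M, \label{eq:idea}
\end{align}
where $n=d_H^2$ and $M$ is the largest exponential moment of the supremum over all suitably normalized Lipschitz maps. This has two consequences.
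\begin{itemize}
\item The bound \eqref{eq:intro} holds with constant $2\ln(4e)<4.78$, while the constant computed in \cite{gtjs} exceeds $8$. The entire proof is in Section~\ref{sec:proof}. It uses the scaling of volume, the bound $\cosh t\leq e^{t^2/2}$, and the inequalities of H\"older, Cauchy--Schwarz and Jensen.
\item Combined with vector contraction, the same estimate gives the multi-class bound \cite[Theorem~5]{gtjs}.
\end{itemize}

\textbf{Related Works:} For classical linear classifiers, the ARC can be analyzed by computing the best attack \cite{yin,awasthi}, and a direct evaluation is also possible for sufficiently noisy quantum embeddings \cite{gjs}. For neural networks, reference \cite{xiao} covers the parameter space instead. The closest work is \cite{gtjs}. From it we keep the splitting of the ARC into a clean and an excess part, and the observation that the excess part is Lipschitz in the observable.

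The statement of our Lemma~\ref{lem:main} is classical up to its constant. It follows from Dudley's theorem and the volumetric covering bound \cite[Chapter~5]{wainwright}, and this is the shortest earlier route to \eqref{eq:intro} that we know. Written out, that route needs a packing argument, a maximal inequality for finite sets, a telescoping sum along a sequence of nets, and an estimate of the resulting series.

Our contribution is the proof of the lemma, and its ingredients have precedents. Absorbing a half-size copy of an unknown quantity is the standard way to compute an operator norm on a net \cite[Section~4.4]{vershynin}. Averaging over balls in place of nets goes back to Garsia, Rodemich and Rumsey \cite{grr}, and is used with exponential moments, over a sequence of scales, by Spokoiny \cite{spokoiny}. Liu, Power and Chen \cite{lpc} bound norms of sub-Gaussian vectors and matrices by averaging the moment generating function. The step that we have not seen elsewhere is closing such an average on itself, as in \eqref{eq:idea}, for a non-linear process.

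\section{Quantum Classifiers}

We work in the setting of \cite{gtjs}. An arbitrary \emph{quantum embedding} assigns a $d_H\times d_H$ density matrix $\rho(\xbf)$ to each input $\xbf\in\mathcal{X}\subseteq\Rbb^d$. A binary classifier predicts the label $y\in\{\pm1\}$ as the sign of $\Tr(A\rho(\xbf))$. For $b>0$ and $r\in[1,\infty]$, the admissible observables and score functions are
\begin{align*}
\Acal_r&=\{A: A=A^\dagger,\ \|A\|_r\leq b\},\\
\Fcal_r&=\{\xbf\mapsto\Tr(A\rho(\xbf)): A\in\Acal_r\}.
\end{align*}
Throughout, $\|\cdot\|_r$ is the Schatten norm of a matrix or the $\ell_r$ norm of a vector. The conjugate exponent $r'$ satisfies $1/r+1/r'=1$, and H\"older's inequality reads $|\Tr(AT)|\leq\|A\|_r\|T\|_{r'}$.

\section{Generalization Error: Preliminaries}

Fix a data set $(\xbf_1,y_1),\ldots,(\xbf_m,y_m)$, and let $\sbf$ be uniformly distributed on $\{\pm1\}^m$.

\subsection{Non-Adversarial Setting}

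The empirical RC of $\Fcal_r$ is
\begin{align*}
\Rcal(\Fcal_r)=\frac1m\Ebb_{\sbf}\sup_{A\in\Acal_r}\sum_{i=1}^m\sigma_i\Tr(A\rho(\xbf_i)).
\end{align*}

\subsection{Adversarial Setting}

Let $p\in[1,\infty]$ and $\epsilon\geq0$. A \emph{classical} or \emph{quantum} $(p,\epsilon)$-adversary may replace $\rho(\xbf)$ by any element of, respectively,
\begin{align*}
\Pcal^C(\xbf)&=\{\rho(\xbf'):\xbf'\in\mathcal{X},\ \|\xbf'-\xbf\|_p\leq\epsilon\},\\
\Pcal^Q(\xbf)&=\{\text{states }\rho':\|\rho'-\rho(\xbf)\|_p\leq\epsilon\}.
\end{align*}
Both sets contain $\rho(\xbf)$. We treat the two attacks together and write $\Pcal_i=\Pcal^{C/Q}(\xbf_i)$. The ARC is
\begin{align*}
\Rcal(\Fadv)=\frac1m\Ebb_{\sbf}\sup_{A\in\Acal_r}\sum_{i=1}^m\sigma_i\inf_{\rho'\in\Pcal_i}y_i\Tr(A\rho').
\end{align*}

To see its role, suppose that the data are i.i.d.\ and that the loss is a non-increasing, $\eta$-Lipschitz, $[0,B]$-valued function of $y\Tr(A\rho')$. With probability at least $1-\delta$, the adversarial population risk of every classifier then exceeds its adversarial training risk by at most $2\eta\Rcal(\Fadv)+3B\sqrt{\ln(2/\delta)/(2m)}$ \cite{mohri}. This standard fact is not used in the proofs.

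\section{Adversarial Rademacher Complexity of Binary Classifiers}

The following is Theorem~3 of \cite{gtjs}, with the factor $J(r)=\mathcal{O}(\sqrt{1+1/r})$ of that paper replaced by an absolute constant.

\begin{theorem}\label{thm:main}
Let $J=2\ln(4e)$. For every embedding, every data set of size $m$, all $p,r\in[1,\infty]$, and either type of attack,
\begin{align}
\Rcal(\Fadv)\leq\Rcal(\Fcal_r)+\frac{J\,b\,\rob}{\sqrt m}, \label{eq:main}
\end{align}
where
\begin{align*}
\rob=d_H\sup_{\xbf\in\mathcal{X}}\ \sup_{\rho'\in\Pcal^{C/Q}(\xbf)}\|\rho'-\rho(\xbf)\|_{r'}.
\end{align*}
For quantum attacks, moreover,
\begin{align}
\mathcal{S}^Q_{r,p,\epsilon}\leq\epsilon\max\{d_H,d_H^{2-1/r-1/p}\}. \label{eq:quantum}
\end{align}
\end{theorem}

The proof is given in Section~\ref{sec:proof}. The expression for $J(r)$ in \cite[Appendix~D]{gtjs} is at least $6\sqrt{\ln6}>8$ for every $r$, so \eqref{eq:main} also implies the explicit form of the original bound.

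\emph{Remark 1:} The estimates of $\mathcal{S}^C_{r,p,\epsilon}$ for particular embeddings in \cite[Proposition~1]{gtjs} are separate from the theorem, and we do not claim them. In fact, the estimate for angle embedding fails as stated. For the states $\bigotimes_{j=1}^d e^{-ix_j\sigma_Y}|0\rangle$ with $\xbf\in\Rbb^d$, shifting one coordinate by $\epsilon$ gives overlap $\cos\epsilon$. The difference of the two density matrices then has eigenvalues $\pm\sin\epsilon$, so $\mathcal{S}^C_{r,p,\epsilon}\geq2^d|\sin\epsilon|$, which does not decay with $d$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

For any Hermitian matrix $A$, let $h(A)\in\Rbb^m$ record the effect of the attack on each example:
\begin{align*}
h_i(A)=\inf_{\rho'\in\Pcal_i}y_i\Tr\bigl(A(\rho'-\rho(\xbf_i))\bigr).
\end{align*}
The infimum in the definition of the ARC equals $y_i\Tr(A\rho(\xbf_i))+h_i(A)$. Since the supremum is subadditive and $(\sigma_iy_i)_i$ has the same law as $\sbf$,
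\begin{align}
\Rcal(\Fadv)\leq\Rcal(\Fcal_r)+\frac1m\Ebb_{\sbf}\sup_{A\in\Acal_r}\langle\sbf,h(A)\rangle. \label{eq:split}
\end{align}
Put $\Delta=\rob/d_H$. By H\"older's inequality, $h_i$ is an infimum of functions that are $\Delta$-Lipschitz for $\|\cdot\|_r$, so it is $\Delta$-Lipschitz too. Thus $h(0)=0$ and
\begin{align}
\|h(A)-h(A')\|_2\leq\Delta\sqrt m\,\|A-A'\|_r. \label{eq:lip}
\end{align}
These two properties are all that the following lemma needs.

\begin{lemma}\label{lem:main}
Let $V$ be a real normed space of finite dimension $n\geq1$, with closed unit ball $\Bcal$. If $h:V\to(\Rbb^m,\|\cdot\|_2)$ is $L$-Lipschitz and $h(0)=0$, then
\begin{align*}
\Ebb_{\sbf}\max_{u\in\Bcal}\langle\sbf,h(u)\rangle\leq JL\sqrt n.
\end{align*}
\end{lemma}

\begin{proof}
The case $L=0$ is trivial, so by scaling $h$ we may take $L=\sqrt n$. Let $\Hcal$ be the set of \emph{all} $\sqrt n$-Lipschitz maps $V\to\Rbb^m$ that vanish at $0$, and define
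\begin{align*}
Z(h)=\max_{u\in\Bcal}e^{\langle\sbf,h(u)\rangle},\qquad
M=\sup_{h\in\Hcal}\Ebb_{\sbf}Z(h).
\end{align*}
Note that $M\leq e^{\sqrt{mn}}$ is finite. If $h\in\Hcal$ and $c\in\Bcal$, then $\Hcal$ also contains the rescaled map
\begin{align*}
h_c(u)=2\bigl(h(c+u/2)-h(c)\bigr).
\end{align*}

\emph{\textbf{Step 1} Average over the center $c$:}
Fix $h\in\Hcal$ and $\sbf$, and let $a\in\Bcal$ attain the maximum in $Z(h)$. If $c=\frac34a+\frac14v$ with $v\in\Bcal$, then both $c$ and $u=(a-v)/2$ lie in $\Bcal$, and $a=c+u/2$. Hence $h(a)=h(c)+\frac12h_c(u)$, which gives
\begin{align*}
Z(h)\leq e^{\langle\sbf,h(c)\rangle}\sqrt{Z(h_c)}.
\end{align*}
These points $c$ fill a fraction $4^{-n}$ of the volume of $\Bcal$, and the right side is positive and continuous in $c$ on all of $\Bcal$. So, for $c$ uniform on $\Bcal$ and for every $\sbf$,
\begin{align}
Z(h)\leq4^n\,\Ebb_c\Bigl[e^{\langle\sbf,h(c)\rangle}\sqrt{Z(h_c)}\Bigr]. \label{eq:average}
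\end{align}

\emph{\textbf{Step 2} Average over the signs:}
For each fixed $c\in\Bcal$, we have $\Ebb_{\sbf}Z(h_c)\leq M$ and
\begin{align*}
\Ebb_{\sbf}e^{2\langle\sbf,h(c)\rangle}=\prod_{i=1}^m\cosh(2h_i(c))\leq e^{2\|h(c)\|_2^2}\leq e^{2n}.
\end{align*}
Taking $\Ebb_{\sbf}$ in \eqref{eq:average} and applying the Cauchy--Schwarz inequality for each $c$ therefore yields
\begin{align*}
\Ebb_{\sbf}Z(h)\leq4^ne^n\sqrt M.
\end{align*}
This holds for all $h\in\Hcal$, so $M\leq(4e)^n\sqrt M$, that is, $M\leq(4e)^{2n}$. By Jensen's inequality,
\[
\Ebb_{\sbf}\max_{u\in\Bcal}\langle\sbf,h(u)\rangle\leq\ln M\leq Jn=JL\sqrt n. \qedhere
\]
\end{proof}

Now let $V$ be the space of Hermitian matrices with the norm $\|\cdot\|_r/b$. Then $\Bcal=\Acal_r$ and $n=d_H^2$, and \eqref{eq:lip} gives $L=b\Delta\sqrt m$. By the lemma, the last term of \eqref{eq:split} is at most $Jb\Delta d_H/\sqrt m$, which proves \eqref{eq:main}.

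Finally, comparing the $\ell_{r'}$ and $\ell_p$ norms of the $d_H$ eigenvalues of $T=\rho'-\rho(\xbf)$ gives
\begin{align*}
\|T\|_{r'}\leq\max\{1,d_H^{1-1/r-1/p}\}\|T\|_p,
\end{align*}
which proves \eqref{eq:quantum}. \qed

\emph{Remark 2:} The argument closes because Cauchy--Schwarz doubles the exponent while the passage to a ball of radius $1/2$ halves it. Iterating \eqref{eq:average} would produce a form of chaining. Taking the worst case over $\Hcal$ makes the iteration unnecessary. \qed

\section{Extension to Multi-Class Classifiers}

For labels $y\in\{1,\ldots,K\}$ with $K\geq2$, a classifier is a tuple $\Abf=(A_1,\ldots,A_K)\in\Acal_r^K$, and it predicts the class with the largest score $\Tr(A_k\rho(\xbf))$. For $\gamma>0$, let $\phi_\gamma(t)=\min\{1,\max\{0,1-t/\gamma\}\}$ be the ramp loss. The adversarial loss on example $i$ is
\begin{align*}
\ell_i(\Abf)=\sup_{\rho'\in\Pcal_i}\phi_\gamma\Bigl(\min_{k\neq y_i}\Tr\bigl((A_{y_i}-A_k)\rho'\bigr)\Bigr).
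\end{align*}
Lemma~\ref{lem:main} also recovers Theorem~5 of \cite{gtjs}.

\begin{theorem}\label{thm:multi}
With $J$ and $\rob$ as in Theorem~\ref{thm:main},
\begin{multline*}
\frac1m\Ebb_{\sbf}\sup_{\Abf\in\Acal_r^K}\sum_{i=1}^m\sigma_i\ell_i(\Abf)\\
\leq\frac{2K}{\gamma}\Rcal(\Fcal_r)+\frac{4JKb\,\rob}{\gamma\sqrt m}.
\end{multline*}
\end{theorem}

The proof is given in Appendix~\ref{app:multi}.

\section{Conclusion and Future Works}

We have derived the adversarial Rademacher complexity bound of \cite{gtjs}, in full generality and with a smaller constant, from one self-bounding inequality for an exponential moment. The proof uses nothing about the attack except the largest displacement of a state. For quantum attacks on sufficiently noisy embeddings, the additional structure saves a factor $d_H$ \cite[Theorem~4]{gtjs}. A natural next step is to determine how much of this saving survives for pure-state embeddings.

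\appendix

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

This appendix alone uses Maurer's vector contraction inequality \cite[Corollary~4]{maurer}. It states that, for a bounded set $W$ of real $m\times K$ matrices with rows $w_i$, and functions $\psi_i:\Rbb^K\to\Rbb$ that are $\Lambda$-Lipschitz for the Euclidean norm,
\begin{align*}
\Ebb\sup_{w\in W}\sum_i\sigma_i\psi_i(w_i)\leq\sqrt2\,\Lambda\,\Ebb\sup_{w\in W}\sum_{i,k}\sigma_{ik}w_{ik},
\end{align*}
where the $\sigma_{ik}$ are independent uniform signs.

For any tuple $\Abf$ of Hermitian matrices, define
\begin{align*}
h_{ik}(\Abf)&=\sup_{\rho'\in\Pcal_i}\Tr\bigl((A_k-A_{y_i})(\rho'-\rho(\xbf_i))\bigr),\\
w_{ik}(\Abf)&=\Tr(A_k\rho(\xbf_i))+h_{ik}(\Abf).
\end{align*}
Since $h_{iy_i}=0$, we have
\begin{align*}
w_{iy_i}-w_{ik}=\inf_{\rho'\in\Pcal_i}\Tr\bigl((A_{y_i}-A_k)\rho'\bigr).
\end{align*}
As $\phi_\gamma$ is continuous and non-increasing, it follows that $\ell_i=\phi_\gamma(\min_{k\neq y_i}(w_{iy_i}-w_{ik}))$. This is a $(\sqrt2/\gamma)$-Lipschitz function of $w_i$. Hence, with suprema over $\Abf\in\Acal_r^K$ and with $\Delta=\rob/d_H$,
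\begin{align*}
&\Ebb\sup_{\Abf}\sum_i\sigma_i\ell_i(\Abf)
\stackrel{(a)}{\leq}\frac2\gamma\,\Ebb\sup_{\Abf}\sum_{i,k}\sigma_{ik}w_{ik}(\Abf)\\
&\quad\stackrel{(b)}{\leq}\frac2\gamma\Bigl(Km\Rcal(\Fcal_r)+\Ebb\sup_{\Abf}\sum_{i,k}\sigma_{ik}h_{ik}(\Abf)\Bigr)\\
&\quad\stackrel{(c)}{\leq}\frac2\gamma\Bigl(Km\Rcal(\Fcal_r)+2JKb\Delta d_H\sqrt m\Bigr).
\end{align*}
Here $(a)$ is vector contraction and $(b)$ is subadditivity of the supremum. Step $(c)$ is Lemma~\ref{lem:main} for the norm $\max_k\|A_k\|_r/b$, in dimension $n=Kd_H^2$. Each of the $mK$ functions $h_{ik}$ vanishes at $0$ and is $2b\Delta$-Lipschitz for this norm, so $L=2b\Delta\sqrt{mK}$. Dividing by $m$ completes the proof. \qed

\end{document}
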